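# Score matching with hidden variables in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits exponentials of bounded-degree polynomials efficiently, even though their partition functions are NP-hard to approximate. This relies on observing every coordinate. Once some coordinates are hidden, the observed law is no longer an exponential family, its score is transcendental, and the score matching loss is nonconvex. We show that any constant number of hidden coordinates can still be handled in polynomial time. The result holds for every parameter vector, with no genericity, identifiability, separation or mixing assumption. We prove: (1) The population score matching loss can be globally minimized over the family, to within $\epsilon$, in polynomial time. (2) With the same resources, the parameters can be located near a subspace of constant dimension, and the observed law can be learned improperly in total variation. (3) The observed density always generates an irreducible system of differential equations. The last statement is proved using Hodge theory, and it is what makes low-degree moments sufficient for the first two.

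## 1 Introduction

Many energy-based models, beginning with the Boltzmann machine, describe observed variables $x$ together with hidden variables $y$. Fitting them is difficult for two reasons: the partition function is intractable, and integrating out $y$ destroys convexity.

Score matching (Hyvärinen, 2005) addresses the first difficulty. Pabbaraju, Rohatgi, Sevekari, Lee, Moitra and Risteski (2023) made this rigorous for polynomial energies. In their family the likelihood is NP-hard to evaluate, whereas score matching is a least-squares problem with polynomial asymptotic sample complexity. We ask whether this benefit survives when both difficulties are present.

We use their family and hide some of its coordinates. Fix an odd integer $d\ge3$ and a number $k\ge1$ of hidden coordinates. For $x\in\mathbb R^n$ and $y\in\mathbb R^k$, let
$$P_\theta(x,y)=-\sum_{i=1}^n x_i^{d+1}-\sum_{j=1}^k y_j^{d+1}+\langle\theta,T(x,y)\rangle,\qquad p_\theta=\frac{e^{P_\theta}}{Z_\theta}.$$

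1. The vector $T$ lists all monomials in $(x,y)$ of degree between $1$ and $d$.
2. The parameter lies in $\Theta_B=\{\theta:\|\theta\|_\infty\le B\}$, where $B\ge1$.
3. The learner receives independent samples from the marginal $\bar p_{\theta^*}(x)=\int p_{\theta^*}(x,y)\,dy$.

Writing $\hat{\mathbb E}$ for the sample average, the score matching loss is
$$L_{\rm SM}(\theta)=\hat{\mathbb E}\Big[\operatorname{Tr}\nabla^2\log\bar p_\theta(x)+\tfrac12\|\nabla\log\bar p_\theta(x)\|_2^2\Big].$$
Up to a term independent of $\theta$, its expectation is half the Fisher divergence
$$J(\theta^*,\theta)=\mathbb E_{\bar p_{\theta^*}}\|\nabla\log\bar p_{\theta^*}-\nabla\log\bar p_\theta\|_2^2 .$$
Evaluating the loss takes only $k$-dimensional integrals. Minimizing it is a nonconvex problem in about $n^d$ variables. Our main result solves this problem for data drawn from the model.

**Theorem 1.1 (Informal, efficiency of score matching).** *Fix $d$ and $k$. There is an algorithm that, for every $\theta^*\in\Theta_B$, uses $\operatorname{poly}(n,B,1/\epsilon)$ samples and time, and with probability at least $0.99$ outputs $\hat\theta\in\Theta_B$ with $J(\theta^*,\hat\theta)\le\epsilon$.*

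The marginal depends on $x$ only through constantly many unknown polynomials, the coefficients of $P_{\theta^*}$ as a polynomial in $y$. We use eigenvector computations to find polynomial vector fields along which the density is constant, and then the polynomials that are constant along those fields. This leaves a search in constant dimension, and it has two further consequences.

**Theorem 1.2 (Informal, parameters and density).** *With the same resources one can output:*

*(a) a linear subspace, of dimension depending only on $d$ and $k$, that passes within distance $\epsilon$ of $\theta^*$;*

*(b) a mixture of uniform distributions on explicitly described sets that is within total variation distance $\epsilon$ of $\bar p_{\theta^*}$.*

Part (a) cannot be improved to a point estimate, even up to changes of the hidden variables (Section 6).

The main difficulty is that we test a vector field using only moments of constant degree. We must exclude hidden variables whose effect cancels in all of these moments, at every parameter value and in every dimension. This follows from a structural theorem.

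**Theorem 1.3 (Informal, irreducibility).** *Let $L$ be a differential operator in $x$ with polynomial coefficients. If $L\bar p_\theta\ne0$, then another such operator $A$ satisfies $AL\bar p_\theta=q\,\bar p_\theta$ for a nonzero polynomial $q$.*

Given this identity, the polynomial $A^*q$ detects $L\bar p_\theta$, since $\int(A^*q)\,L\bar p_\theta=\mathbb E q^2>0$. We show that the degree of this test can be bounded independently of $n$, and that the inequality is stable up to polynomial factors.

### 1.1 Discussion and related work

**Score matching:** Koehler, Heckett and Risteski (2023) related the statistical efficiency of score matching to Poincaré inequalities. Pabbaraju et al. (2023) bounded it asymptotically for polynomial energies, and Smedira et al. (2026) gave finite-sample bounds for structure learning. All three concern fully observed models. Our anticoncentration lemma follows Pabbaraju et al. Bao et al. (2020) developed score matching for latent-variable energies, without a global optimization guarantee. We know of no earlier polynomial-time guarantee covering all of $\Theta_B$, even for $k=1$.

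**Latent variables:** Moitra and Valiant (2010) and Belkin and Sinha (2010) learned mixtures of constantly many Gaussians without nondegeneracy assumptions. See Sood and Shah (2026) for recent work on mixtures of exponential families. From Belkin and Sinha we take the idea of using real algebraic geometry to turn exact identifiability into polynomial bounds. Their method needs moments that are polynomial in the parameters. Our marginals are continuous mixtures whose moments can be NP-hard to approximate.

**Differential equations and moments:** Batenkov (2009) recovered univariate differential equations from moments, and Lasserre and Putinar (2015) recovered polynomial exponents and algebraic boundaries in a similar way. Liu and Moitra (2021) used differential operators to prove identifiability of Gaussian mixtures. Our dimension reduction is a nonlinear relative of non-Gaussian component analysis (Blanchard et al., 2006). In that problem, general densities can hide a direction from any fixed number of moments (Diakonikolas, Kane and Stewart, 2017), so some special property of our family is needed.

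**Hodge theory:** It is standard for Calabi–Yau families that a one-dimensional extreme Hodge piece lies in an irreducible summand. We transfer this principle to exponential integrals by a twisted Laplace transform, in the style of Katz (1990). Mochizuki's (2011) semisimplicity theorem and the irregular Hodge filtration (Esnault, Sabbah and Yu, 2017) suggested Theorem 1.3, and they may yield another proof. Ours uses only the three older results stated in Section 2.

## 2 Preliminaries

Put $D=d+1$ and $K=2nB$. A *constant* depends only on $d$ and $k$, and $C$ denotes a constant that may change from line to line. We write $a\lesssim b$ for $a\le K^Cb$. Accuracy parameters lie in $(0,1/2)$. Running time counts real arithmetic operations, and eigenvector computations are needed only to inverse-polynomial backward error.

**Polynomial notation:** Let $\|g\|$ be the sum of the absolute values of the coefficients of $g$. For vectors and differential operators we sum over components. This norm is submultiplicative, bounds $|g|$ when all variables lie in $[-1,1]$, and does not increase when some variables are given values in $[-1,1]$. In constant degree it is equivalent, up to factors $K^C$, to the Euclidean coefficient norm $\|g\|_2$. Appendix A proves the following estimates.

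**Lemma 2.1.** *Let $g,g'$ be real polynomials of constant degree in at most $n+k$ variables.*

*(a) For $\theta\in\Theta_B$, we have $\|g\|^2\lesssim\mathbb E_{p_\theta}g^2\lesssim\|g\|^2$.*

*(b) If $z$ has independent uniform coordinates in $[-1,1]$, then $|g(z)|\gtrsim\|g\|$ with probability at least $0.99$.*

*(c) $\|gg'\|\gtrsim\|g\|\,\|g'\|$.*

*(d) If $g\in\mathbb R[y]$ has degree at most $d$, the density proportional to $\exp(-\sum_j y_j^D+g(y))$ has moments of constant order $s$ at most $C(1+\|g\|)^s$.*

**Integrands modulo integration by parts:** Let $u=(u_1,\dots,u_m)$. Call $f\in\mathbb C[u,y]$ *admissible* if $f+\sum_j y_j^D$ has degree less than $D$ in $y$. Every $P_\theta$ is admissible. Introduce an inverse temperature $\tau$ and define
$$\mathcal M(f)=\mathbb C[u,\tau^{\pm1},y]\Big/\sum_{j=1}^k(\partial_{y_j}+\tau\,\partial_{y_j}f)\,\mathbb C[u,\tau^{\pm1},y].$$
The class $[g]$ represents the integral $\int ge^{\tau f}dy$. Differentiation under the integral corresponds to the commuting operators
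$$\nabla_i=\partial_{u_i}+\tau\,\partial_{u_i}f,\qquad\nabla_\tau=\partial_\tau+f .$$
Setting $\tau$ to a nonzero complex number gives a $\mathbb C[u]$-module $\mathcal M_\tau(f)$ with operators $\nabla_i$.

These modules are free of rank $\rho=d^k$, with basis $[y^\beta]$ for $0\le\beta_j\le D-2$. Indeed, filter the complex of forms in $y$, with differential $\mathrm d_y+\tau\,\mathrm d_yf\wedge$, by degree. The associated graded complex is the Koszul complex of the regular sequence $y_1^{D-1},\dots,y_k^{D-1}$. Hence the cohomology vanishes except in degree $k$, where it has the stated basis.

We identify a class with its coordinate vector in this basis. That vector is computed by the rule
$$D\,y_j^{D-1}g\equiv\tau^{-1}\partial_{y_j}g+g\,\partial_{y_j}\Big(f+\sum_l y_l^D\Big),\tag{1}$$
which lowers the degree in $y$.

A *submodule* of $\mathcal M_\tau(f)$ will mean a subspace of $\mathbb C(u)\otimes\mathcal M_\tau(f)$ stable under the $\nabla_i$. Submodules of $\mathcal M(f)$ are defined likewise over $\mathbb C(u,\tau)$, with $\nabla_\tau$ included. A nonzero submodule is *simple* if it contains no other nonzero submodule.

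**Results from Hodge theory:** We use the following theorems.

**Theorem 2.2 (Griffiths, 1969; Steenbrink, 1977; see Dolgachev, 1982).** *Let $F$ be weighted homogeneous of degree $e$ in $k+2$ variables whose weights sum to $a$, with no critical point other than the origin. Let $X=\{F=0\}$ in weighted projective space, and let $\Omega$ be the contraction of the volume form with the weighted Euler field. The residues of the forms $A\Omega/F^j$, with $\deg A=je-a$, span the step $\mathrm{Fil}^{k+1-j}$ of the Hodge filtration on $H^k_{\rm prim}(X)$. They identify $\mathrm{Fil}^{k+1-j}/\mathrm{Fil}^{k+2-j}$ with the degree $je-a$ part of the Jacobian ring of $F$. In an algebraic family, these groups form a polarized variation of Hodge structure.*

**Theorem 2.3 (Deligne, 1987, 1.12–1.13).** *On a smooth connected quasi-projective variety, a complex direct summand of a polarized variation of Hodge structure of geometric origin is isomorphic to $\bigoplus_iS_i\otimes E_i$. Here the $S_i$ are complex variations with irreducible local systems, and the $E_i$ are constant complex Hodge structures. In particular, if the smallest nonzero step of the Hodge filtration has rank one, it lies in an irreducible local subsystem.*

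**Theorem 2.4 (Dimca and Saito, 1993).** *Let $g$ be a nonconstant polynomial on complex affine space. The cohomology in degree $j+1$ of the complex of polynomial forms with differential $\mathrm d+\mathrm dg\wedge$ is isomorphic to the reduced cohomology in degree $j$ of a general fiber of $g$.*

## 3 Irreducibility of the Marginal Density

This section proves the following formal version of Theorem 1.3. The numbers of variables $m$ and $k$ are arbitrary here.

**Theorem 3.1.** *For every admissible $f$, the class $[1]$ generates a simple submodule of $\mathcal M_1(f)$.*

The proof has three parts. We first prove simplicity when derivatives in the temperature are allowed. We then show that the submodules at a fixed temperature do not depend on that temperature. Finally, we remove the temperature derivatives by considering two copies of the model at a common temperature.

**Lemma 3.2.** *For every admissible $f$, the class $[1]$ generates a simple submodule of $\mathcal M(f)$.*

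*Proof.* Put $\alpha=(2k+1)/(2D)$, and note that $\alpha\notin\frac1D\mathbb Z$.

**Step 1: Laplace transform.** Let $c$ be a new variable. The map
$$g(u,y)\,\tau^j\longmapsto\Gamma(\alpha+j)\,g(u,y)\,(c-f)^{-\alpha-j}$$
is a linear bijection from $\mathbb C[u,\tau^{\pm1},y]$ onto $(c-f)^{-\alpha}\,\mathbb C[u,c,y,(c-f)^{-1}]$. By the identity $\Gamma(s+1)=s\Gamma(s)$, it transforms operators as follows:
$$\partial_{y_j}+\tau\partial_{y_j}f\mapsto\partial_{y_j},\qquad\nabla_i\mapsto\partial_{u_i},\qquad\tau\mapsto-\partial_c,\qquad\nabla_\tau+\frac{\alpha-1}{\tau}\mapsto c .$$
We therefore write $c$ also for the operator $\nabla_\tau+(\alpha-1)/\tau$.

Let $\mathcal R=\mathbb C(u,c)\otimes_{\mathbb C[u,c]}\mathcal M(f)$. This is the space of forms $(c-f)^{-\alpha}g\,dy$, with $g\in\mathbb C(u,c)[y,(c-f)^{-1}]$, modulo exact forms. Equivalently, it is an eigenspace in the top de Rham cohomology of the generic member of the family
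$$Y_{u,c}=\{(y,w):w^{2D}=c-f(u,y),\ w\ne0\},$$
for the action of the $2D$-th roots of unity on $w$. The operators $\partial_{u_i}$ and $\partial_c$ are its Gauss–Manin connection.

**Step 2: No torsion.** We claim that every nonzero polynomial $q(u,c)$ acts injectively on every quotient of $\mathbb C(u,\tau)\otimes\mathcal M(f)$ by a submodule.

Put $\tau=\sigma^D$. The polynomial $\tau f(u,y'/\sigma)$ is admissible in $y'$, with parameters $(u,\sigma)$. The change of variables $y'=\sigma y$ thus shows that, in the basis $[\sigma^{k+|\beta|}y^\beta]$, differentiation in $\sigma$ has a polynomial matrix. Hence, over the field $\mathbb C(u)((\sigma))$, the module has a basis annihilated by $\nabla_\tau$. So does each of its quotients.

In such a basis, $c$ acts on each coordinate by
$$\tau^\nu\longmapsto(\nu+\alpha-1)\,\tau^{\nu-1},\qquad\nu\in\tfrac1D\mathbb Z .$$
The factor is never zero. Thus $c$ lowers the order of every nonzero series by exactly one, and the contribution of the highest power of $c$ in $q$ cannot cancel. This proves the claim. In particular, $\mathcal M(f)$ embeds in $\mathcal R$.

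**Step 3: Simplicity in $\mathcal R$.** Give each $y_j$ weight $2$, give $z$ and $w$ weight $1$, and set
$$F=w^{2D}+z^{2D}\big(f(u,y/z^2)-c\big).$$
This polynomial is weighted homogeneous of degree $2D$. At $z=0$ it equals $w^{2D}-\sum_jy_j^D$. Its only critical point is therefore the origin whenever $c$ is not a critical value of $f(u,\cdot)$. Theorem 2.2 applies over a Zariski open set of pairs $(u,c)$.

Choose integers $b,j_0$ with $b+2k+2=2Dj_0$ and $0\le b\le2D-2$. This is possible because $2k+2$ is even. Let
$$\omega=\operatorname{Res}\big(w^b\,\Omega/F^{j_0}\big),$$
and consider the eigenspace containing $\omega$ for the action of roots of unity on $w$.

The Jacobian ideal contains $w^{2D-1}$. Hence the graded piece of this eigenspace with pole order $j$ is spanned by the numerators $w^bg(y,z)$ with $\deg g=2D(j-j_0)$. It vanishes for $j<j_0$, and it is spanned by $w^b$ for $j=j_0$. So $\omega$ spans the smallest nonzero step of the Hodge filtration on the eigenspace. By Theorem 2.3, it lies in an irreducible local subsystem.

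Now restrict to $Y_{u,c}$, which is the open subset $\{z=1,\ w\ne0\}$ of $\{F=0\}$. Up to nonzero constants, $\omega$ restricts to
$$\partial_c^{\,j_0-1}\Big((c-f)^{\frac{b+1}{2D}-1}\,dy\Big)\ \propto\ (c-f)^{-\alpha}\,dy,$$
which represents $[1]$. Restriction commutes with the connection, and $[1]\ne0$ in $\mathcal R$ by Step 2. Thus $[1]$ lies in an irreducible local subsystem, and it generates a simple differential submodule of $\mathcal R$.

**Step 4: Transforming back.** Let $\mathcal A$ be a nonzero submodule of the submodule of $\mathcal M(f)$ generated by $[1]$. Clearing denominators, we find a nonzero $r\in\mathcal A$ of the form $L[1]$, where $L$ is a polynomial in $u,\tau,c$ and the $\nabla_i$.

By Steps 2 and 3, $r$ generates $[1]$ in $\mathcal R$. Clearing denominators again gives $L'r=q(u,c)[1]$, where $L'$ is another such polynomial and $q\ne0$. This identity holds in $\mathcal M(f)$ because $\mathcal M(f)$ embeds in $\mathcal R$. Thus $q(u,c)$ kills $[1]$ modulo $\mathcal A$, and Step 2 gives $[1]\in\mathcal A$. ∎

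To compare temperatures, let $H$ be the $\rho$-dimensional space of holomorphic sections of $\mathcal M(f)$ on $\mathbb C^m\times\{\operatorname{Re}\tau>0\}$ that are annihilated by all the $\nabla_i$ and by $\nabla_\tau$. Evaluation identifies $H$ with every fiber. Under this identification, a submodule $W$ of $\mathcal M_\tau(f)$ or of $\mathcal M(f)$ corresponds at general points to a fixed subspace $H_W\subseteq H$. This subspace determines $W$.

**Lemma 3.3.** *For $\operatorname{Re}\tau>0$, the collection $\{H_W:W\text{ is a submodule of }\mathcal M_\tau(f)\}$ does not depend on $\tau$.*

*Proof.* First let $g$ be any admissible polynomial, with $k'$ hidden variables. Let $E_\tau$ be the space of elements of $\mathcal M_\tau(g)$ annihilated by every $\nabla_i$. The complex in $y$ has cohomology only in degree $k'$, so $E_\tau$ is the degree $k'$ cohomology of $\mathrm d+\tau\,\mathrm dg\wedge$ in all the variables. The polynomials $g$ and $\tau g$ have the same general fiber. By Theorem 2.4, the dimension $e$ of $E_\tau$ is independent of $\tau\ne0$.

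Let $\mathcal E$ be the common kernel of the $\nabla_i$ in $\mathcal M(g)$. Some degree bound in $u$ accommodates all of $E_\tau$ for infinitely many $\tau$. In that degree the kernel is given by a finite linear system over $\mathbb C[\tau^{\pm1}]$, so $\mathcal E$ has rank at least $e$. In each bounded degree the kernel is a direct summand over this principal ideal domain, so a basis stays independent under every specialization. It follows that $\mathcal E$ has rank exactly $e$, and that a basis of $\mathcal E$ specializes to a basis of every $E_\tau$.

The operator $\nabla_\tau$ preserves $\mathcal E$. By solving a linear differential equation in $\tau$, we can therefore extend any element of $E_{\tau_0}$ to a section that is annihilated by all the operators and is *polynomial in $u$* for each $\tau$.

Now let $W$ be a submodule of $\mathcal M_{\tau_0}(f)$ of dimension $s\geq 1$. Choose a generator $w$ of $\bigwedge^sW$ with coprime polynomial coordinates. Then $\nabla_iw=a_iw$ for rational functions $a_i$, and coprimality forces them to be polynomials. Since the $\nabla_i$ commute, $a_i=\tau_0\,\partial_{u_i}\psi$ for a polynomial $\psi(u)$.

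Apply the extension property to
$$g=f(u,y^{(1)})+\dots+f(u,y^{(s)})-\psi(u),$$
viewing $w$ as an alternating tensor in $E_{\tau_0}$. If $\tilde w$ is the extension, then $e^{-\tau\psi}\tilde w$ is a fixed element of $H^{\otimes s}$, and it spans $\bigwedge^sH_W$. Hence at every $\tau$, the subbundle spanned by $H_W$ has Plücker coordinates that are polynomial in $u$. It therefore defines a submodule of $\mathcal M_\tau(f)$. ∎

***Proof of Theorem 3.1.*** Let $\mathcal N$ be the submodule of $\mathcal M_1(f)$ generated by $[1]$. Write $[1]$ as an $H$-valued holomorphic function $v(u,\tau)$. Then $H_{\mathcal N}$ is the span of the values $v(u,1)$.

Consider the admissible polynomial $f_2=f(u,y)+f(u',y')$, where $u$ and $u'$ are independent variables. Its space of flat sections is $H\otimes H$. By Lemma 3.2, the class $[1]$ generates a simple submodule $\mathcal S$ of $\mathcal M(f_2)$. The space $H_{\mathcal S}$ contains all values $v(u,\tau)\otimes v(u',\tau)$, so
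$$H_{\mathcal N}\otimes H_{\mathcal N}\subseteq H_{\mathcal S}.\tag{2}$$

For $\tau\ne0$, define a submodule of $\mathcal M_\tau(f_2)$ by
$$\mathcal Y_\tau=\sum_W W(u)\otimes W(u'),$$
where $W$ ranges over the simple submodules of $\mathcal M_\tau(f)$. By Lemma 3.3, the corresponding subspace $Y=\sum_WH_W\otimes H_W$ is the same for all $\tau$ with positive real part.

We check that $\mathcal Y_\tau$ depends rationally on $\tau$. Let $\mathbb F$ be the countable field generated by the coefficients of $f$. Every automorphism $\phi$ of $\mathbb C$ over $\mathbb F$ sends $\mathcal Y_\tau$ to $\mathcal Y_{\phi(\tau)}$. Fix $\tau_0$ transcendental over $\mathbb F$. The reduced echelon basis of $\mathcal Y_{\tau_0}$ is fixed by all automorphisms over $\mathbb F(\tau_0)$, so its entries lie in $\mathbb F(\tau_0,u,u')$. The same rational formulas then describe $\mathcal Y_\tau$ for every $\tau$ transcendental over $\mathbb F$. Such $\tau$ are dense. The formulas therefore describe the subbundle spanned by $Y$, and they define a submodule $\mathcal Y$ of $\mathcal M(f_2)$ with $H_{\mathcal Y}=Y$.

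The module $\mathcal N$ contains some simple submodule, so (2) shows that $H_{\mathcal S}\cap Y\ne0$. Since $\mathcal S$ is simple, $\mathcal S\subseteq\mathcal Y$. Consequently
$$H_{\mathcal N}\otimes H_{\mathcal N}\subseteq\sum_{W\text{ simple}}H_W\otimes H_W.\tag{3}$$

In particular, $\mathcal N$ lies in the sum $\Sigma$ of all simple submodules of $\mathcal M_1(f)$. Suppose $\mathcal N$ is not simple. Then it contains a direct sum $W_1\oplus W_2$ of simple submodules. Extend this to a direct sum decomposition of $\Sigma$, and let $\pi_1,\pi_2$ be the projections onto $W_1,W_2$.

If $W_1\not\cong W_2$, then $\pi_1\otimes\pi_2$ kills every $H_W\otimes H_W$. If $W_1\cong W_2$, identify them as targets of the projections. By Schur's lemma, $\pi_1$ and $\pi_2$ are linearly dependent on each simple $W$, so $\pi_1\otimes\pi_2-\pi_2\otimes\pi_1$ kills every $H_W\otimes H_W$. In both cases the map is nonzero on $H_{W_1}\otimes H_{W_2}$, which contradicts (3). ∎

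## 4 Testing Vector Fields with Low-Degree Moments

Write $P=P_{\theta^*}$ and $\bar p=\bar p_{\theta^*}$. For a polynomial vector field $V$ and a polynomial $\varphi$, integration by parts gives
$$\mathbb E_{\bar p}\operatorname{div}(\varphi V)=-\int\varphi\,(V\cdot\nabla\bar p)\,dx.\tag{4}$$
The left side can be estimated from samples, and it vanishes if $V\cdot\nabla_xP=0$. We prove a stable converse.

**Theorem 4.1.** *Fix constants $m$ and $s$. There are constants $s_1$ and $C$ with the following property. Let $I\subseteq[n]$ have size $m$, and let $V=\sum_{i\in I}V_i(x)\,\partial_{x_i}$ have degree at most $s$ and $\|V\|\le1$. If $\|V\cdot\nabla_xP\|\ge\xi$, then some monomial $\varphi(x)$ of degree at most $s_1$ satisfies*
$$|\mathbb E_{\bar p}\operatorname{div}(\varphi V)|\ge(\xi/K)^C .$$

The operator in Theorem 1.3 may blow up near special parameter values. Our first step is to show that, in constant dimension, an approximate version of it stays polynomially bounded.

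**Lemma 4.2.** *Fix constants $m$ and $s$. There are constants $s_0$ and $C_0$ such that the following holds for all $t\ge2$. Let $f(u,y)$ be real and admissible, of total degree at most $D$. Let $V$ be a real vector field of degree at most $s$ on $\mathbb R^m$, and put $r=[V\cdot\nabla_uf]\in\mathcal M_1(f)$. Suppose $\|f\|,\|V\|\le t$ and $\|r\|\ge1/t$. Then there are real polynomials $q(u)$ and $a_\gamma(u)$ of degree at most $s_0$ with*
$$\|q\|=1,\qquad\sum_\gamma\|a_\gamma\|\le t^{C_0},\qquad\Big\|\sum_{|\gamma|<\rho}a_\gamma\nabla^\gamma r-q\,[1]\Big\|<\frac1t .$$

*Proof.* The element $r=\sum_iV_i\nabla_i[1]$ is nonzero and belongs to the submodule generated by $[1]$. By Theorem 3.1, it generates that submodule. The spans of $\{\nabla^\gamma r:|\gamma|\le j\}$ grow strictly until they stabilize, so they stabilize by $j=\rho-1$. Cramer's rule now gives real polynomials of constant degree with $\sum a_\gamma\nabla^\gamma r=q[1]$ and $\|q\|=1$.

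Let $\Lambda(t)$ be the infimum of the bounds on $\sum\|a_\gamma\|$ that achieve error less than $1/t$ for all pairs $(f,V)$ satisfying the hypotheses. These pairs form a compact set. By (1), the vectors $\nabla^\gamma r$ depend polynomially on $(f,V)$. An exact solution at one pair therefore has error less than $1/t$ on a neighborhood of that pair. Compactness gives $\Lambda(t)<\infty$.

The function $\Lambda$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. It therefore grows at most polynomially (Bochnak, Coste and Roy, 1998, §2.6). ∎

In high dimension, Lemma 4.2 gives a different operator on each slice parallel to $\mathbb R^I$. Ridge regression combines these into one operator with polynomial coefficients.

***Proof of Theorem 4.1.*** Let $r=[V\cdot\nabla_xP]\in\mathcal M_1(P)$. The polynomial $V\cdot\nabla_xP$ has degree at most $D-2$ in $y$, so it is already reduced and $\|r\|\ge\xi$.

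Let $G(x)$ be the matrix whose columns are the vectors $\nabla^\gamma r$, for multi-indices $\gamma$ supported on $I$ with $|\gamma|<\rho$. It has constant size and its entries have constant degree. Let $e$ be the coordinate vector of $[1]$. Put $t=(K/\xi)^{C_1}$, where $C_1$ is a sufficiently large constant. None of the implied exponents below depends on $C_1$.

Draw $x$ uniformly from $[-1,1]^n$, and write $x=(u,x')$ with $u=x_I$. By Lemma 2.1(b), $\|r(\cdot,x')\|\gtrsim\xi$ with probability at least $0.99$. For such $x'$, apply Lemma 4.2 to the restrictions of $P$ and $V$ to the slice. The resulting polynomial satisfies $|q(u)|\gtrsim1$ with conditional probability at least $0.99$. Dividing by $q(u)$, we find with probability at least $0.98$ a vector $a$ such that
$$\|a\|_2\lesssim t^{C_0},\qquad\|G(x)a-e\|_2\lesssim1/t.\tag{5}$$

Set $\lambda=t^{-2C_0-2}$ and define
$$\Delta(x)=\det(GG^\top+\lambda\,\mathrm{Id})>0,\qquad b(x)=G^\top\operatorname{adj}(GG^\top+\lambda\,\mathrm{Id})\,e .$$
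These are polynomials of constant degree. Rescale both by the same positive number so that $\|\Delta\|=1$.

At every $x$, the vector $b/\Delta$ minimizes $\|Ga-e\|_2^2+\lambda\|a\|_2^2$. Comparison with $a=0$ gives $\|b(x)\|_2\le\lambda^{-1/2}$ throughout the cube. Comparison with (5) gives $\|G(x)b(x)-\Delta(x)e\|_2\lesssim1/t$ on a set of probability at least $0.98$. Applying Lemma 2.1(b) to each coordinate yields the coefficient bounds
$$\|b\|\lesssim t^{C_0+1},\qquad\|Gb-\Delta e\|\lesssim1/t .$$

Let $A=\sum_\gamma b_\gamma(x)\,\partial_x^\gamma$. The relations defining $\mathcal M_1(P)$ integrate to zero against $e^P$. Hence
$$A(V\cdot\nabla\bar p)(x)=\int\big(\Delta(x)+g(x,y)\big)\,p_{\theta^*}(x,y)\,dy$$
for a polynomial $g$ of constant degree with $\|g\|\lesssim1/t$. Multiply by $\Delta$ and integrate in $x$. With $A^*$ the formal adjoint, (4) gives
$$-\mathbb E_{\bar p}\operatorname{div}\big((A^*\Delta)V\big)=\mathbb E\,\Delta^2+\mathbb E\,\Delta g .$$

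By Lemma 2.1(a), $\mathbb E\Delta^2\gtrsim1$ and $|\mathbb E\Delta g|\lesssim1/t$. For large $C_1$ the right side is therefore $\gtrsim1$. The polynomial $A^*\Delta$ has constant degree and norm $\lesssim t^{C_0+1}$, so one of its monomials has the required property. ∎

## 5 Efficiency of Score Matching with Hidden Variables

We now prove Theorems 1.1 and 1.2. Expand
$$P(x,y)=P(0,y)+\sum_{|\beta|\le d-1}q_\beta(x)\,y^\beta .$$
We call the polynomials $q_\beta$ the *features*. They have degree at most $D$, and there are $\ell=\binom{k+d-1}{k}$ of them. Put $\kappa=\binom{\ell+D}{D}$, and take $s_1$ from Theorem 4.1 with $m=\ell+1$ and $s=\ell d$.

If $n\le\ell$, let $U=\mathbb R[x]_{\le D}$. Otherwise compute $U$ as follows.

1. For each $I\subseteq[n]$ of size $\ell+1$, consider vector fields $V=\sum_{i\in I}V_i\partial_{x_i}$ of degree at most $\ell d$ with $\|V\|_2=1$. Find one that minimizes
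$$\sum_\varphi\big(\hat{\mathbb E}\operatorname{div}(\varphi V)\big)^2,$$
where $\varphi$ ranges over monomials of degree at most $s_1$. Rescale it to a field $V_I$ with $\|V_I\|=1$.
2. Let $U$ be the span of the $\kappa$ lowest eigenvectors of the quadratic form
$$\mathcal Q(g)=\sum_I\|V_I\cdot\nabla g\|_2^2,\qquad g\in\mathbb R[x]_{\le D}.$$

Both steps are eigenvector computations of polynomial size.

**Theorem 5.1.** *With $(K/\xi)^C$ samples, with probability at least $0.999$, every feature is within distance $\xi$ of $U$.*

For the proof, we need to know that a large space of polynomials has a quantitatively large Jacobian rank.

**Lemma 5.2.** *Every subspace $U'\subseteq\mathbb R[x]_{\le D}$ of dimension $\kappa+1$ contains polynomials $g_0,\dots,g_\ell$ of norm $\lesssim1$ such that, for some set $I$ of size $\ell+1$,*
$$\big\|\det(\partial_ig_j)_{0\le j\le\ell,\ i\in I}\big\|\gtrsim1 .$$

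*Proof.* Let $r$ be the generic rank of the Jacobian of a basis of $U'$. Through a point of rank $r$, take an $r$-dimensional affine subspace transverse to the kernel of the Jacobian. By the constant rank theorem, an element of $U'$ that vanishes on this subspace vanishes near the point, and so is zero. Thus $\kappa+1\le\binom{r+D}{D}$, which forces $r\ge\ell+1$. When the number of variables is constant, compactness of the set of orthonormal bases now proves the lemma.

In general, apply the Cauchy–Binet formula to the coefficient matrix of an orthonormal basis of $U'$. Some $\kappa+1$ monomials give a minor of magnitude $\gtrsim1$. All singular values of that submatrix are at most $1$, so its smallest singular value is $\gtrsim1$.

These monomials involve at most $D(\kappa+1)$ variables. Set all other variables to zero. This restriction is injective on $U'$, with inverse of norm $\lesssim1$. Apply the constant-dimensional case to its image and lift the resulting polynomials back to $U'$. Restriction cannot increase the norm of their Jacobian minor, so the lower bound persists. ∎

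***Proof of Theorem 5.1.*** We may assume $n>\ell$. By Lemma 2.1(a) and Chebyshev's inequality, $K^C/\eta^2$ samples estimate all the moments in Step 1 to within $\eta$, with probability at least $0.999$.

For each $I$, the matrix $(\partial_iq_\beta)_{\beta,\,i\in I}$ has $\ell$ rows and $\ell+1$ columns. By Cramer's rule it has a nonzero polynomial kernel vector $V$ of degree at most $\ell d$. This field satisfies $V\cdot\nabla_xP=0$, so by (4) its normalized empirical objective is $\lesssim\eta^2$. It follows that
$$|\mathbb E_{\bar p}\operatorname{div}(\varphi V_I)|\lesssim\eta$$
for every test monomial $\varphi$. Taking $\eta=(\zeta/K)^C$, Theorem 4.1 gives $\|V_I\cdot\nabla_xP\|\le\zeta$. Hence $\mathcal Q(q_\beta)\lesssim\zeta^2$ for every feature.

Next, take any subspace $U'$ of dimension $\kappa+1$, and let $S$ be the Jacobian submatrix given by Lemma 5.2. Then
$$(\det S)\,V_I=\operatorname{adj}(S)\,\big(V_I\cdot\nabla g_j\big)_j .$$
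By Lemma 2.1(c), the left side has norm $\gtrsim1$. Since $\|\operatorname{adj}S\|\lesssim1$, some $g_j$ has $\mathcal Q(g_j)\gtrsim1$. By the Courant–Fischer theorem, the $(\kappa+1)$-st smallest eigenvalue of $\mathcal Q$ is $\gtrsim1$.

The component of each feature orthogonal to $U$ therefore has norm $\lesssim\zeta$. Choose $\zeta=\xi/K^C$. ∎

The following is the formal version of Theorems 1.1 and 1.2.

**Theorem 5.3.** *Fix $d$ and $k$. There is an algorithm that, for every $\theta^*\in\Theta_B$, uses $(K/\epsilon)^C$ samples from $\bar p_{\theta^*}$ and $(K/\epsilon)^C$ time, and with probability at least $0.99$ outputs:*

*(a) a subspace of dimension at most $\ell\kappa+\binom{k+d}{d}$ within distance $\epsilon$ of $\theta^*$, and a list of $(K/\epsilon)^C$ points of $\Theta_B$, one of which is within distance $\epsilon$ of $\theta^*$;*

*(b) a parameter $\hat\theta\in\Theta_B$ with $J(\theta^*,\hat\theta)\le\epsilon$;*

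*(c) weights $w_a$ and sets $S_a$, each cut out of a box by at most $2\kappa$ polynomial inequalities of degree at most $D$, such that*
$$\operatorname{TV}\Big(\bar p_{\theta^*},\ \sum_aw_a\operatorname{Unif}(S_a)\Big)\le\epsilon .$$

*If an oracle approximating $\log Z_\theta$ to additive error $\epsilon/10$ is also available, the algorithm can output $\tilde\theta\in\Theta_B$ with $\operatorname{KL}(\bar p_{\theta^*}\|\bar p_{\tilde\theta})\le\epsilon$.*

*Proof.* Apply Theorem 5.1 with $\xi=(\epsilon/K)^C$ for a sufficiently large $C$. Each later step uses fresh samples.

**Part (a).** Consider the space $U\otimes\mathbb R[y]_{\le d-1}+\mathbb R[y]_{\le d}$. Map it to parameter space by keeping the coefficients of the monomials of total degree between $1$ and $d$. The image has the stated dimension bound and is within distance $\lesssim\xi$ of $\theta^*$. Take a grid of mesh $\xi$ in a ball of radius $K^C$ in this image, and clip every coordinate to $[-B,B]$. The resulting list has polynomial size and contains a point $\theta_0$ with $\|\theta_0-\theta^*\|_2\lesssim\xi$.

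**Part (b).** The score is $\nabla\log\bar p_\theta(x)=\mathbb E_\theta[\nabla_xP_\theta\mid x]$. Its first derivatives in $x$ and $\theta$ are sums of conditional means and covariances of polynomials. By Lemma 2.1(d), the score and these derivatives are $\lesssim(1+\|x\|_\infty)^C$, uniformly over $\Theta_B$.

Lemma 2.1(a) then shows that $J(\theta^*,\theta_0)\lesssim\xi^2$, and that each summand of $L_{\rm SM}(\theta)$ has variance $\lesssim1$. The same growth bounds justify the integration by parts relating $L_{\rm SM}$ to $J$. By Chebyshev's inequality and a union bound, polynomially many samples bring $L_{\rm SM}$ within $\epsilon/20$ of its expectation at every point of the list. Any list element minimizing $L_{\rm SM}$ to within $\epsilon/20$ satisfies (b).

To evaluate the loss, approximate the conditional moments by Riemann sums in $y$. With high probability all samples have polynomially bounded norm. Lemma 2.1(d) then allows truncation to a box of polynomial radius. On that box $P_\theta$ has a polynomial Lipschitz constant, so an inverse-polynomial mesh suffices. Since $k$ is constant, this takes polynomial time.

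**Part (c).** Choose $R=K^C/\epsilon$ so that $[-R,R]^n$ has probability at least $1-\epsilon/10$. Let $g_1,\dots,g_{\dim U}$ be an orthonormal basis of $U$. Partition the box into cells $S_a$ according to the values $\lfloor g_j(x)/\xi\rfloor$. There are polynomially many cells.

We have $\log\bar p(x)=\Psi\big((q_\beta(x))_\beta\big)-\log Z_{\theta^*}$, where
$$\Psi(c)=\log\int\exp\Big(P(0,y)+\sum_\beta c_\beta y^\beta\Big)\,dy .$$
On the box the features are $\lesssim R^D$. On a ball of that radius, Lemma 2.1(d) gives $\|\nabla\Psi\|_2\lesssim R^C$. Within one cell, each feature varies by $\lesssim\xi R^D$. By the choice of $\xi$, the function $\log\bar p$ thus varies by at most $\epsilon/10$ on each cell.

The conditional law on each cell is therefore within $\epsilon/5$ of uniform. Take $w_a$ to be the empirical cell frequencies among the samples in the box. Polynomially many samples estimate the cell probabilities to within $\epsilon/10$ in total variation, which proves (c).

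**The likelihood oracle.** Lemma 2.1 gives
$$\|\nabla_\theta\log\bar p_\theta(x)\|_2=\big\|\mathbb E_\theta[T\mid x]-\mathbb E_\theta T\big\|_2\lesssim(1+\|x\|_\infty)^C.$$
The argument for (b) therefore applies to the log-likelihood ratios against $\theta^*$. Use the oracle to select the list element of largest approximate empirical likelihood. ∎

## 6 Limits of Identifiability

Without hidden variables, a small Fisher divergence forces a small parameter error in this family. Two hidden coordinates already break that implication, which explains the form of Theorem 5.3.

**Proposition 6.1.** *Let $n=1$, $d=3$ and $k=2$, and let $B\to\infty$.*

*(a) There are $\theta,\theta'\in\Theta_B$ with $\operatorname{TV}(\bar p_\theta,\bar p_{\theta'})\le e^{-\Omega(B^{3/2})}$, although $x$ is coupled to a definite quadratic form in $y$ in one model and to an indefinite form in the other.*

*(b) There are $\theta,\theta'\in\Theta_B$ with $J(\theta,\theta')\le e^{-\Omega(B^2)}$ and $\operatorname{TV}(\bar p_\theta,\bar p_{\theta'})\ge\frac12-o(1)$.*

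*Proof.* Let $g(b)=\int e^{-y^4+by^2}dy$. We first prove the identity
$$\iint e^{-y_1^4-y_2^4+\sqrt2\,b\,y_1y_2}\,dy_1\,dy_2=\tfrac12e^{-b^2/4}\big(g(b)^2+g(-b)^2\big).\tag{6}$$
Rule (1) gives $g''=bg'/2+g/4$. Thus the functions $e^{-b^2/8}g(\pm b)$ solve $v''=b^2v/16$, and their squares solve $w'''=(b^2w'+bw)/4$. By (1), the left side of (6) solves the same third-order equation. At $b=0$, both sides have value $g(0)^2$, first derivative $0$ and second derivative $2g'(0)^2$. This proves (6).

Put $\lambda=\sqrt B$ and take
$$\langle\theta,T\rangle=\lambda x(y_1^2+y_2^2)+ax,\qquad\langle\theta',T\rangle=\sqrt2\,\lambda xy_1y_2+\tfrac14\lambda^2x^2+ax .$$
Write $\mu(x)=e^{-x^4}g(\lambda x)^2$. By (6), the two marginals are proportional to $e^{ax}\mu(x)$ and $e^{ax}(\mu(x)+\mu(-x))$. Laplace's method gives
$$\log g(b)^2=\tfrac12\max(b,0)^2+O(\log(2+|b|)).$$

For (a), take $a=\lambda^2$. Integrating near $x=\lambda/2$ shows that
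$$\int e^{ax}\mu(x)\,dx\ge e^{\lambda^4/16+\lambda^3/2-O(\log\lambda)},\qquad\text{whereas}\qquad\int e^{ax}\mu(-x)\,dx\le e^{\lambda^4/16+O(\log\lambda)}.$$
The additional term thus has relative mass $e^{-\Omega(\lambda^3)}$.

For (b), take $a=0$. Then $\bar p_{\theta'}(x)=\frac12(\bar p_\theta(x)+\bar p_\theta(-x))$, and $\bar p_\theta(x)\le e^{-\Omega(\lambda^4)}e^{-x^4}$ for $x\le0$. This gives the total variation bound. If $s$ denotes the score of $\bar p_\theta$, then
$$J(\theta,\theta')\le\int\min\big(\bar p_\theta(x),\bar p_\theta(-x)\big)\,\big(s(x)+s(-x)\big)^2\,dx\le e^{-\Omega(\lambda^4)}.\qquad∎$$

**The role of the base measure.** In the fully observed family, the base measure serves only to control tails. Here its complex geometry matters. Replace $y_1^4+y_2^4$ by $(y_1^2+y_2^2)^2$, which has nonzero complex critical points, and consider the log-density
$$-\sum_ix_i^4-(y_1^2+y_2^2-t)^2,\qquad t=n+\langle a,x\rangle,\quad\|a\|_2=1 .$$
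Integrating out $y$ produces the factor $\pi\int_{-\infty}^te^{-s^2}ds$. Its derivative is a Gaussian, from which no polynomial differential operator recovers a nonzero polynomial multiple of the factor. So irreducibility fails. Moreover, for every $a$ the marginal is within $e^{-\Omega(n^2)}$ of the same product measure. Polynomially many samples then carry negligible information about $a$, and the analogue of Theorem 1.2(a) is false.

## 7 Conclusion

The computational benefit of score matching for polynomial energies survives any constant number of hidden coordinates, uniformly over the parameter set. Irreducibility prevents the hidden variables from concealing their features from low-degree moments. Once those features are found, the nonconvex part of the problem has constant dimension.

Two questions remain. Our exponents come from quantifier elimination, and we have not estimated their growth in $d$ and $k$. Also, our total variation estimate is improper, and evaluating its density requires the volumes of its cells. We do not know whether proper learning in total variation is possible in polynomial time without a partition function oracle. Proposition 6.1 shows that approximately minimizing the score matching loss is not enough for this.

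## A Moment bounds

***Proof of Lemma 2.1.*** Consider a density on $\mathbb R^\nu$ proportional to $\exp(-\sum_jz_j^D+g_0(z))$, where $g_0$ has degree at most $d$ and coefficients bounded by $B\ge1$. Then $|\partial_jg_0(z)|\le dB(1+\|z\|_1)^{d-1}$. For odd $s$, integration by parts gives
$$D\,\mathbb E z_j^{s+d}=s\,\mathbb E z_j^{s-1}+\mathbb E\,z_j^s\,\partial_jg_0 .$$
Let $\mu=\max_j(\mathbb E z_j^{s+d})^{1/(s+d)}$. The inequalities of Hölder and Minkowski yield
$$D\mu^{s+d}\le s\mu^{s-1}+dB\mu^s(1+\nu\mu)^{d-1}.$$
Hence $\mu\le s+B(2\nu)^{d-1}$. With another application of Hölder's inequality, this proves (d) and the upper bound in (a).

For the lower bound we follow the subcube argument of Pabbaraju et al. (2023). Take any cube with side between $K^{-C}$ and $2$ and with center of norm $\lesssim1$. Expand $g$ in the orthonormal tensor Legendre basis for the uniform distribution on that cube. There are $\lesssim1$ basis elements of the relevant degree. Each is a product of constantly many nonconstant univariate factors, so each has coefficient norm $\lesssim1$. By Cauchy–Schwarz,
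$$\|g\|^2\lesssim\mathbb E_{\operatorname{Unif}(\text{cube})}\,g^2.\tag{7}$$

By the moment bound, some centered box of radius $\lesssim1$ carries at least half the mass of $p_\theta$. Partition it into cubes of side $\gtrsim1$ on each of which $P_\theta$ varies by at most $1$. The conditional density on each cube is at least $e^{-1}$ times the uniform density. Averaging (7) over the cubes proves (a).

Carbery and Wright (2001) showed that, under the uniform distribution on a convex body, a nonzero polynomial of degree at most $s$ satisfies
$$\Pr\big(|g|\le t\,(\mathbb E g^2)^{1/2}\big)\le C's\,t^{1/s}$$
with an absolute constant $C'$. Together with (7), this proves (b).

Finally, (b) provides a point $z$ of the cube at which both $|g(z)|\gtrsim\|g\|$ and $|g'(z)|\gtrsim\|g'\|$. Since $\|gg'\|\ge|g(z)g'(z)|$, part (c) follows. ∎
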